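# Capacity Collapse in the ReLU Toy Model of Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacities of features embedded in $D$ dimensions add up to a number between 1 and $D$. Capacity-based accounts of superposition assume that minimizing the loss drives this sum to $D$. We show that in Anthropic's ReLU toy model it can instead stay below an absolute constant. Our example has $D\ge4$ dimensions, $K\le D$ very important features, and a tail of $M$ unimportant ones, all IID and extremely sparse. We determine the limiting geometry and total capacity of every near-optimal model as $M\to\infty$. For $K=D$ the limiting capacity is less than $\pi$ and tends to $\pi^2/4$ as $D$ grows, although the embedding has full rank. The important features are reconstructed almost perfectly, yet receive less capacity than a typical unimportant one. For $K=D$ we also show that suitable tails of length $e^{O(D/\epsilon)}$ already leave total capacity at most $\epsilon D+O(1)$, and that capacity-saturating embeddings obtain a vanishing share of the loss reduction available from a long tail.

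## 1 Introduction

A network with more features than dimensions has to let their embedding vectors overlap. Elhage et al. [1] studied this in a ReLU autoencoder, usually called Anthropic's toy model, and measured the share of a dimension that each feature receives. Scherlis et al. [2] named this share *capacity*. They proved that the capacities sum to at most the embedding dimension $D$, classified the *efficient* matrices that attain this bound, and solved a quadratic model whose optima are efficient. They then interpreted the ReLU model in the same way, as dividing a budget of $D$ among features according to their value.

Later work has largely supported this picture. Ivanov et al. [3] observed near-saturation across 3,200 ReLU models trained with equal importances, and took saturation as the hypothesis of their spectral theory. Cowsik et al. [4] and Guo et al. [5] analyze large models by treating interference as Gaussian noise. Rigorous results include critical points for $D=2$ [6], loss bounds for power activations [7], and conditions for support recovery [8]. None of these determines how small the total capacity of a global optimum can be.

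Here we show that the trivial lower bound of 1 cannot be improved beyond a constant factor. We use the model of [1] with IID features and two levels of importance (Section 3). To be read without error, the important features need every other embedding vector to point away from them. This confines the unimportant features to a cone, where they acquire a large common component. Negative biases filter this component out of the output, but it dominates the interference that capacity measures.

With $K$ important features, extreme sparsity and a long tail, we prove that every near-optimal model has this geometry. For large $D$ the limiting total capacity is
$$
(1+o(1))\,\frac{D}{1+4K^2/(\pi^2D)} .
$$
Most of the budget therefore goes unused once $K\gg\sqrt D$, and only $\pi^2/4\approx2.47$ is used when $K=D$. We then show that, for $K=D$, insisting on efficiency forfeits asymptotically all of the benefit of superposition (Section 4).

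## 2 Capacity and Efficiency

### 2.1 Definitions

Let $W\in\mathbb R^{D\times N}$ have columns $w_i$. Write
$$
n_i=|w_i|^2,\qquad u_i=w_i/|w_i|,\qquad G_{ik}=w_i\cdot w_k,\qquad F=WW^\top .
$$
The capacity of feature $i$ and the total capacity are
$$
C_i=\frac{n_i^2}{\sum_kG_{ik}^2}=\frac{|w_i|^4}{w_i^\top Fw_i},\qquad C=\sum_iC_i ,
$$
with $C_i=0$ when $w_i=0$. The alternative capacity of [2] is the leverage $\tilde C_i=w_i^\top F^+w_i$. By Cauchy–Schwarz, $n_i/\operatorname{tr}F\le C_i\le\tilde C_i$ (see [3] for the upper bound). Hence $1\le C\le D$ for $W\ne0$.

### 2.2 Capacity of many features

Suppose that $W$ consists of boundedly many bounded columns and $M\to\infty$ further columns $Rv_j$, where $R\ge1$ and the $v_j$ are uniformly bounded. Suppose also that the empirical distribution of the $v_j$ converges weakly to $\mu$, and that $\Sigma=\int vv^\top d\mu$ is invertible. Then
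$$
\frac{F}{MR^2}\to\Sigma,\qquad C\to\int\frac{|v|^4}{v^\top\Sigma v}\,d\mu(v), \tag{1}
$$
because the integrand, set to $0$ at the origin, is continuous. Each bounded column has $C_i\le\tilde C_i=O(1/(MR^2))$.

## 3 Head-and-tail model

### 3.1 The model

The inputs $x_i$ are IID. Each is zero with probability $1-p$ and otherwise uniform on $[0,1]$. As in [1], the output and loss are
$$
\hat x=\operatorname{ReLU}(W^\top Wx+b),\qquad L=\sum_iI_i\,\mathbb E(x_i-\hat x_i)^2 .
$$
There are $K$ *head* features of importance $I$ and $M$ *tail* features of importance 1, so $N=K+M$. We always assume
$$
4\le D\le M,\qquad 0\le K\le D,\qquad M\le I\le M^2,\qquad 0<p\le M^{-9}. \tag{2}
$$
A model is *$\eta$-optimal* if $L\le\inf L+\eta p$, where the infimum is over all $W$ and $b$. We write
$$
m=D-1,\qquad \alpha=2/m,\qquad \theta=M^{-1/m},
$$
so that $M\theta^2=M^{1-\alpha}$. Our baseline is the monosemantic model, which embeds the head orthonormally and ignores the tail. Its loss is $pM/3$.

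### 3.2 Interpreting the loss function

At this sparsity the inputs that matter have one active feature. Put $\beta_i=\max(-b_i,0)$ and
$$
B(z,\beta)=\int_0^1(zt-\beta)_+^2\,dt ,
$$
which equals $(z-\beta)^3/(3z)$ for $z>\beta\ge0$ and vanishes for $z\le\beta$. With bias $-\beta_i$, the error of output $i$ summed over these inputs is
$$
\ell_i=\int_0^1\big(t-(n_it-\beta_i)_+\big)^2dt+\sum_{k\ne i}B(G_{ik},\beta_i).
$$
We call $\gamma_i=\frac13-\ell_i$ the *gain* of feature $i$. If $h_i=n_i-\beta_i\le0$, the gain is nonpositive. If $h_i\ge0$ and $n_i>0$, integration gives the formula of [6], in the form
$$
\gamma_i=\frac{h_i^2}{n_i}-\frac{h_i^3}{3n_i^2}-\sum_{k}B(G_{ik},\beta_i), \tag{3}
$$
where the sum includes $k=i$. Minimizing $L$ essentially means maximizing
$$
\Gamma=\sum_{\rm tail}\gamma_j-I\sum_{\rm head}\ell_i
$$
over *configurations* $(W,\beta)$ with $\beta\ge0$ (Appendix A). Overlaps below the threshold $\beta_i$ cost nothing in $\ell_i$, whereas capacity counts every overlap.

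### 3.3 Optimal capacity allocation

Let $S$ be the unit sphere in $\mathbb R^D$. Let $P_K\subset S$ be the set where the first $K$ coordinates are nonnegative, and let $\sigma_K$ be the uniform probability measure on $P_K$. Define
$$
\kappa(D,K)=\int\frac{D}{1+\frac2\pi Z(u)}\,d\sigma_K(u),\qquad Z(u)=\sum_{\substack{i,k\le K\\ i\ne k}}(u\cdot e_i)(u\cdot e_k).
$$

**Theorem 1.** *Fix $D$ and $K$, and let $M\to\infty$ subject to (2). Every sequence of $o(M^{1-\alpha})$-optimal models has the following properties.*

1. *For a constant $c_D\in(0,\infty)$,*
$$L=p\left[M/3-\big(c_D2^{-K\alpha}+o(1)\big)M^{1-\alpha}\right].$$
*Each head feature has relative error $\mathbb E(x_i-\hat x_i)^2/\mathbb Ex_i^2=O(M^{-\alpha})$.*
2. *After orthogonal changes of basis, the head vectors converge to $-e_1,\dots,-e_K$. The largest tail length $R$ is $\Theta(M^{\alpha/2})$, and the empirical distribution of the tail vectors $w_j/R$ converges to $\sigma_K$. In particular, $W$ eventually has rank $D$.*
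3. *The total capacity converges to $\kappa(D,K)$. Head features have $C_i=O(M^{-1-\alpha})$, while all but $o(M)$ tail features have $C_j=\Theta(1/M)$. These two estimates also hold for $\tilde C$.*

We prove this in Appendix D. The head vectors must be nearly unit vectors with nearly nonpositive overlaps. The tail vectors pack on a large sphere, and their total gain grows with the solid angle available to them. That angle is largest when the head is orthonormal.

### 3.4 Phase diagram

**Proposition 1.** *For every $D\ge4$ we have $\kappa(D,D)<\pi$. As $D\to\infty$, uniformly in $0\le K\le D$,*
$$
\kappa(D,K)=(1+o(1))\frac{D}{1+4K^2/(\pi^2D)} .
$$

The proof is also in Appendix D. It gives the following regimes.

| Head size | Limiting total capacity |
|---|---|
| $K=0$ or $1$ | exactly $D$ |
| $K\sim t\sqrt D$ | $\sim D/(1+4t^2/\pi^2)$ |
| $K\gg\sqrt D$ | $\sim(\pi D/2K)^2$ |
| $K=D$ | $\to\pi^2/4$ |

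The case $K=0$ has equal importances and agrees with the observations in [3].

### 3.5 Finite tails

Theorem 1 gives no rate in $M$. A separate argument shows that exponentially many features suffice for collapse.

**Theorem 2.** *There is an absolute constant $A$ with the following property. Let $K=D\ge4$, and let $M_0\ge e^{AD}$ be an integer. For some $M\in[M_0,AM_0]$, with $I=M_0^2$ and any $0<p\le M^{-9}$, every $M^{-1}$-optimal model satisfies*
$$
C\le A\left(1+\frac{D^2}{\log M}\right).
$$

We prove this in Appendix E.

## 4 Efficient matrices

### 4.1 The cost of efficiency

One might hope that some efficient matrix comes close to the optimum, so that the classification in [2] would remain a good approximation. For $K=D$ this fails.

**Theorem 3.** *Fix $K=D$, and let $M\to\infty$ subject to (2). Every sequence of models with $C\to D$ has*
$$
L\ge p\left[M/3-o(M^{1-\alpha})\right].
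$$

We prove this in Appendix F. The optimum improves on the monosemantic baseline by $\Theta(pM^{1-\alpha})$, so nearly efficient matrices obtain a vanishing fraction of that improvement.

### 4.2 Where the capacity goes

For $K=D$, the limit of $DF/(MR^2)$ has one eigenvalue $1+2(D-1)/\pi$, and all its other eigenvalues equal $1-2/\pi$. The collapse thus comes from a single direction shared by the tail. This resembles the narrow cone of tied word embeddings described by Gao et al. [9], which arises under a different loss.

The alternative capacity $\tilde C$ whitens this direction away, and always sums to the rank. By Theorem 1 it still ranks the head below the typical tail feature. Yet the head is recovered almost exactly, while a typical tail feature has gain only $O(M^{-\alpha})$.

## 5 Conclusions

Global optimality in the ReLU toy model guarantees no more than a constant amount of total capacity, even for IID features. It also does not guarantee that more important features receive more capacity. The results of [2] for the quadratic model are unaffected, but extending them to ReLU models requires further hypotheses.

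Our examples use a large importance gap, an exponentially long tail, and inputs so sparse that features almost never co-occur. We make no claim about weight decay or about the solutions that training finds. We leave open whether polynomially many IID features can force $C=o(D)$, and whether $\pi^2/4$ can be lowered to 1.

## Appendix A: Expected Loss

**Lemma 1.** *Assume (2).*

*(a) Every model has $\mathbb E(x_i-\hat x_i)^2\ge p(1-Np)\ell_i-p^2$ for each $i$, and*
$$L/p\ge M/3-\max(\Gamma,0)-M^{-2}.$$

*(b) If $b\le0$ and all $n_i\le M$, then $L/p\le M/3-\Gamma+16M^{-2}$.*

*Proof.* We have $N\le2M$, $\sum I_i\le2M^3$ and $\sum I_i\ell_i=M/3-\Gamma$.

For (a), keep only the inputs with at most one active feature. If $b_i\le0$, they contribute $p(1-p)^{N-1}\ell_i$. Raising the bias from $0$ to $b_i>0$ lowers the first integral in $\ell_i$ by at most $b_i$, and lowers none of the others. In that case they contribute at least
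$$
(1-p)^{N-1}\big[(1-p)b_i^2+p\ell_i-pb_i\big]\ge(1-p)^{N-1}(p\ell_i-p^2).
$$
This proves the first claim. Summing it with weights $I_i$ proves the second.

For (b), inputs with at most one active feature contribute at most $p\sum I_i\ell_i$. With $s\ge2$ active features, $|x_i-\hat x_i|\le sM$. Since $\mathbb E[s^2;s\ge2]\le2N^2p^2$, these inputs contribute at most $16M^7p^2$. ∎

**Lemma 2.** *If $\ell_i\le1/24$, then $|n_i-1|$, $\beta_i$ and $\max_{k\ne i}(G_{ik})_+$ are $O(\sqrt{\ell_i})$, with an absolute constant.*

*Proof.* Since $\int_0^{1/2}t^2dt=1/24$, we must have $n_i>0$ and $\beta_i/n_i\le1/2$. On $[1/2,1]$ the error is therefore the affine function $(1-n_i)t+\beta_i$. Its $L^2$ norm is at most $\sqrt{\ell_i}$, so both coefficients are $O(\sqrt{\ell_i})$. Finally, $B(z,\beta)\ge z^2/24$ for $z\ge2\beta$. ∎

## Appendix B: Counting Live Features

Call a tail feature *live* if $\gamma_j>0$. For such a feature put $d_j=h_j/n_j\in(0,1]$.

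**Lemma 3.** *Let $j$ be live.*

*(a) We have $h_j<3$, $\gamma_j\le h_jd_j$ and $\gamma_j\le4/(3n_j)$.*

*(b) Every feature $k$ satisfies $u_j\cdot w_k\le|w_j|+\min(1/|w_j|,2)$.*

*(c) For $d,H>0$, a ball of radius $\sqrt d/2$ contains the directions of at most $24/H$ live features $k$ with $d_k\ge d$ and $h_k\ge H$.*

*Proof.* By (3), $0<\gamma_j\le(h_j^2-h_j^3/3)/n_j$. This gives (a).

For (b), suppose $G_{jk}=n_j+s$ with $s>0$. Since $h_j\le n_j$, equation (3) gives
$$
\frac{h_j^2}{n_j}>\frac{(h_j+s)^3}{3(n_j+s)}\ge\frac{(h_j+s)^2h_j}{3n_j}.
$$
Hence $s<\sqrt{3h_j}-h_j\le\min(1,2|w_j|)$. Divide by $|w_j|$.

For (c), let $j$ be the shortest of the features in question. Each of them satisfies $G_{jk}\ge n_j(1-d/2)\ge\beta_j+h_j/2$, so $B(G_{jk},\beta_j)\ge h_j^3/(24n_j)$. By (3) there are fewer than $24/h_j$ of them. ∎

We use three standard volume estimates, with all radii Euclidean.

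- For $r\le1$, a cap of radius $r$ occupies at most a fraction $r^m/2$ of $S$.
- For $r\le1$, the sphere $S$ is covered by at most $(6/r)^m$ balls of radius $r$.
- For $s\le\min(r,1)$, the part of $S$ in a ball of radius $r$ is covered by at most $(36r/s)^m$ balls of radius $s$.

Call a live feature *$\lambda$-regular* if $h_j\ge1/\lambda$ and $1/\lambda\le n_j\theta^2\le\lambda$.

**Lemma 4.** *The live features have total gain at most $A_0M\theta^2$, where $A_0$ is absolute. Those that are not $\lambda$-regular have total gain at most $\omega(\lambda)M\theta^2$, where $\omega$ is a universal function tending to $0$ as $\lambda\to\infty$.*

*Proof.* Lemma 3(c) and the covering bound give, for $s,H>0$,
$$
\#\{j\text{ live}:d_j\ge144s\theta^2,\ h_j\ge H\}\le24Ms^{-m/2}/H. \tag{4}
$$
Sort the live features into classes $144s\theta^2\le d_j<288s\theta^2$, $H\le h_j<2H$, where $s$ and $H\le2$ are integer powers of 2. Each member of a class gains at most $576Hs\theta^2$. The size of the class is bounded both by $M$ and by (4). Since $m\ge3$, its total gain is at most
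$$
576M\theta^2\min(Hs,\,24s^{-1/2}).
$$
The sum of this minimum over $s$ is $O(H^{1/3})$, which is summable over $H$. Any fixed finite set of classes is $\lambda$-regular for large $\lambda$, so the second claim follows too. ∎

In particular, every head feature satisfies
$$
\ell_i\le A_0M\theta^2/I\qquad\text{whenever }\Gamma\ge0. \tag{5}
$$

## Appendix C: A Local Packing Problem

In this appendix $D$ is fixed and $|U|$ denotes surface area. We follow the scheme of subdividing into cubes and applying Hölder's inequality, familiar from quantization and Riesz energy asymptotics [10, 11]. The additional step is to eliminate the unknown lengths and biases, which we do by symmetrizing the interference within each pair.

A *pattern* $Y$ of side $\Lambda$ is a list of $q\ge1$ pairs $(y_j,h_j)\in[0,\Lambda]^m\times[0,3]$. Define
$$
E(Y)=\sum_jh_j^2-\frac1{24}\sum_{j,k}\big(h_j+h_k-|y_j-y_k|^2\big)_+^3,\qquad
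c_*=\sup_{\Lambda,Y}\frac{E(Y)}{q^{1-\alpha}(\Lambda+3)^2}.
$$
A single point with $h=2$ shows that $c_*>0$. We need two facts about grids on the sphere, valid for every $\epsilon>0$.

- **Packing.** If $U\subset S$ is open, $\Lambda$ is fixed and $R$ is large, then $RU$ contains at least $(1-\epsilon)|U|R^m/(\Lambda+3)^m$ copies of $[0,\Lambda]^m$. Each copy has its distances distorted by a factor within $1\pm\epsilon$, and different copies are more than $\sqrt6$ apart.
- **Covering.** If $V\subset S$ is closed and $t$ is small, then $V$ splits into at most $(|V|+\epsilon)t^{-m}$ cells. Each cell has a map into $[0,t]^m$ that does not decrease distances.

To obtain both, cut $S$ into finitely many small pieces with null boundaries and project each onto a tangent plane. This changes distances and areas by factors arbitrarily close to 1. Then lay a cubical grid in each plane.

**Lemma 5.** *For every $c<c_*$ and all large $M$, some configuration with all $n_i\le M$ has $\Gamma\ge c|P_K|^\alpha M^{1-\alpha}$. Hence $c_*<\infty$, by Lemma 4.*

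*Proof.* Fix a pattern with $E(Y)>0$, and define $R$ by $q|P_K|R^m/(\Lambda+3)^m=M$. Pack $\lceil(1-\epsilon)M/q\rceil$ copies of the pattern into $RP_K$. To each resulting point $v_j$ with mark $h_j$, assign a tail feature with
$$
w_j=\sqrt{R^2+h_j}\;v_j/R,\qquad\beta_j=R^2 .
$$
Set the other tail vectors to zero. Give the head the vectors $-e_i$ and thresholds $0$. Then the head has $\ell_i=0$ and does not affect the tail. Also $R^2=O(M^\alpha)=o(M)$.

We have
$$
G_{jk}=\sqrt{(R^2+h_j)(R^2+h_k)}\left(1-\frac{|v_j-v_k|^2}{2R^2}\right).
$$
Between different copies this is at most $R^2$, so they do not interact. Within a copy it equals $R^2+\frac12(h_j+h_k-|v_j-v_k|^2)+O(R^{-2})$. By (3), each copy gains $(E(Y)+O(\epsilon)+o(1))/R^2$. Therefore
$$
\Gamma=(1+O(\epsilon)+o(1))\,\frac{E(Y)}{q^{1-\alpha}(\Lambda+3)^2}\,|P_K|^\alpha M^{1-\alpha}.
$$
Choose $Y$ with ratio greater than $c$, and then choose $\epsilon$ small. ∎

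For an arbitrary sequence of configurations, define measures on $S$ by
$$
\rho_M=\frac1M\sum_{\rm live}\delta_{u_j},\qquad\nu_M=\frac1{M^{1-\alpha}}\sum_{\rm live}\gamma_j\delta_{u_j}.
$$
Their masses are bounded, so they have weak limits $\rho,\nu$ along a subsequence.

**Lemma 6.** *Every Borel set $U\subset S$ satisfies $\nu(U)\le c_*\rho(U)^{1-\alpha}|U|^\alpha$.*

*Proof.* Fix a closed set $V$ and numbers $\lambda,\Lambda,\epsilon$. Split $V$ into cells with $t=\Lambda\theta$. Consider the $\lambda$-regular features whose directions lie in one cell. Let $q$ be their number, $R$ their largest length, and $\phi$ the cell's map.

Any two of them have $u_j\cdot u_k=1-O(\theta^2)$. Lemma 3(b), applied in both directions, gives $|w_k|/|w_j|=1+O(\theta^2)$. Their lengths are $\Theta(1/\theta)$, so $(|w_j|-|w_k|)^2\le2\zeta$ for some $\zeta=O(\theta^2)$.

For large $M$, the points $y_j=R\phi(u_j)$ and marks $h_j'=h_j-\zeta$ form a pattern $Y$ of side $Rt$. Since $|w_j-w_k|^2=(|w_j|-|w_k|)^2+|w_j||w_k||u_j-u_k|^2$,
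$$
(G_{jk}-\beta_j)+(G_{jk}-\beta_k)=h_j+h_k-|w_j-w_k|^2\ge h_j'+h_k'-|y_j-y_k|^2 .
$$
Convexity of $z_+^3$ and the bound $G_{jk}\le R^2$ now give
$$
B(G_{jk},\beta_j)+B(G_{jk},\beta_k)\ge\frac{(h_j'+h_k'-|y_j-y_k|^2)_+^3}{12R^2}.
$$
Also $h_j^2/n_j=h_j'^2/R^2+O(\theta^4)$. Dropping the other negative terms of (3), these $q$ features gain at most
$$
\frac{E(Y)}{R^2}+O(q\theta^4)\le c_*q^{1-\alpha}t^2\left(1+\frac{3\sqrt\lambda}{\Lambda}\right)^2+O(q\theta^4).
$$
Sum over cells using Hölder's inequality and $t^2=(t^m)^\alpha$. Together with Lemma 4 this gives
$$
\limsup\nu_M(V)\le c_*\left(1+\frac{3\sqrt\lambda}\Lambda\right)^2\rho(V)^{1-\alpha}(|V|+\epsilon)^\alpha+\omega(\lambda).
$$
Let $\epsilon\to0$ and $\Lambda\to\infty$, and then $\lambda\to\infty$. Shrinking closed neighborhoods $V$ to a closed set $U$ proves the lemma for closed sets. Inner regularity extends it to Borel sets. ∎

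## Appendix D: Proof of the Limiting Geometry

The following property of obtuse systems of vectors is classical.

**Lemma 7.** *Let $a_1,\dots,a_K$ be unit vectors with pairwise nonpositive inner products, and let $P=\{u\in S:a_i\cdot u\le0\text{ for all }i\}$. If $|P|>0$, then $P$ lies in an orthogonal image of $P_K$. If $|P|=|P_K|$, then the $a_i$ are orthonormal.*

*Proof.* If $|P|>0$, some $u$ has $a_i\cdot u<0$ for all $i$. Suppose $\sum c_ia_i=0$. Then $\big|\sum|c_i|a_i\big|^2\le\big|\sum c_ia_i\big|^2=0$, and pairing with $u$ gives $c=0$. So the $a_i$ are independent.

Let $f_k\propto a_k-\sum_{i<k}(a_k\cdot f_i)f_i$ be their Gram–Schmidt basis. By induction, $a_k\cdot f_i\le0$ for $i<k$, and $f_k$ is a nonnegative combination of $a_1,\dots,a_k$. Hence $P\subset\{u\in S:f_k\cdot u\le0\text{ for all }k\}$.

If the areas agree then the sets agree, because $P$ is closed. In that case $-f_i\in P$, so $a_k\cdot f_i=0$ for $i<k$. ∎

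**Set-up.** Consider a sequence of configurations with $M\to\infty$ and $\Gamma\ge0$. By (5) and Lemma 2, along a subsequence the head vectors converge to vectors $a_i$ as in Lemma 7. Lemma 2 also gives $w_i\cdot w_j\le o(1)$ uniformly over head features $i$ and tail features $j$. By compactness, all tail features with $|w_j|\ge1$ have directions within $o(1)$ of $P$.

Call a live feature *long* if $n_j\ge1/\theta$. By Lemma 4 the other live features carry $o(1)$ of the mass of $\nu_M$. Passing to limits $\rho,\nu$, we conclude that $\nu$ is supported on $P$.

**Proof of Theorem 1.** Choose bases in which the head is as close as possible to $(-e_1,\dots,-e_K)$. It suffices to prove the claims along a subsequence of any given subsequence.

*Directions.* Lemmas 1 and 5 give $\Gamma\ge(c_*|P_K|^\alpha-o(1))M^{1-\alpha}$, so the set-up applies. By Lemmas 6 and 7,
$$
c_*|P_K|^\alpha\le\nu(P)\le c_*\rho(P)^{1-\alpha}|P|^\alpha\le c_*|P_K|^\alpha .
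$$
Equality holds throughout. Hence $\rho(P)=1$, $a_i=-e_i$ and $P=P_K$. For Borel $U\subset P_K$, apply Lemma 6 to $U$ and its complement:
$$
1\le\rho(U)^{1-\alpha}\sigma_K(U)^\alpha+(1-\rho(U))^{1-\alpha}(1-\sigma_K(U))^\alpha .
$$
The weighted AM–GM inequality forces $\rho(U)=\sigma_K(U)$, with equality in both uses of Lemma 6. Thus $\rho=\sigma_K$ and $\nu=c_*|P_K|^\alpha\sigma_K$.

*Loss.* The value of $\nu(S)$, together with Lemmas 1 and 5, gives the formula for $L$ with $c_D=c_*|S|^\alpha$. By Lemmas 1(a) and 4, the tail alone contributes at least $pM/3-O(pM\theta^2)$ to $L$. Each head feature therefore has squared error $O(pM\theta^2/I)=O(p\theta^2)$. This proves part 1.

*Lengths.* Since $\nu$ has full support in $P_K$, the directions of the long features converge to $P_K$ in Hausdorff distance. Any two points of $P_K$ are joined within $P_K$ by a path of length at most $\pi$. So for fixed $s\ge3$ and large $M$, any two long features are joined by a chain of long features with $s$ steps, each of angle at most $4/s$. By Lemma 3(b), the ratio of their lengths is at most
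$$
\left(\frac{1+\theta}{\cos(4/s)}\right)^s .
$$
This tends to 1 as $M\to\infty$ and then $s\to\infty$. Hence all long features have length $(1+o(1))R_0$ for a common $R_0$. Some of them are $\lambda$-regular for a fixed $\lambda$, so $R_0=\Theta(1/\theta)$.

Every tail feature with $|w_k|\ge1$ makes an angle $o(1)$ with some long feature. Lemma 3(b) then gives $|w_k|\le(1+o(1))R_0$, so $R\sim R_0$.

Conversely, since $\rho=\sigma_K$, all but $o(M)$ tail features $k$ are live and make an angle $o(1)$ with some long feature. Lemma 3(b), with the roles exchanged, gives $|w_k|\ge(1-o(1))R_0-2$. So the empirical distribution of $w_j/R$ converges to $\sigma_K$. This proves part 2.

*Capacity.* Take a standard Gaussian vector and replace its first $K$ coordinates by their absolute values. The resulting vector $g$ has direction distributed as $\sigma_K$ and independent of $|g|$. Hence $\Sigma=\int uu^\top d\sigma_K$ satisfies $D\Sigma=\mathbb E\,gg^\top$. This matrix has unit diagonal, off-diagonal entries $2/\pi$ in its leading $K\times K$ block, and zeros elsewhere. It is positive definite, and $Du^\top\Sigma u=1+\frac2\pi Z(u)$ on $S$. Part 3 follows from (1). ∎

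**Proof of Proposition 1.** For $K=D$ we have $1+\frac2\pi Z>\frac2\pi\|u\|_1^2$. The point $z=u/\|u\|_1$ has density proportional to $|z|^{-D}$ on the standard simplex. This density decreases with $|z|$, so $\mathbb E|z|^2$ is at most its value $2/(D+1)$ under the uniform law. Hence
$$
\kappa(D,D)<\tfrac\pi2D\,\mathbb E|z|^2<\pi .
$$

For the asymptotics, put $X=(1+4K^2/(\pi^2D))/(1+2Z/\pi)$. We must show that $\mathbb EX\to1$. If $K$ is bounded, then $X$ is bounded and $Z\to0$ in probability, which suffices.

If $K\to\infty$, write $Z=K(K-1)\bar q/|g|^2$, where $\bar q$ is the mean of $g_ig_k$ over distinct $i,k\le K$. The law of large numbers gives $\bar q\to2/\pi$ and $X\to1$ in probability. Moreover $X\le1+O(|g|^2/(D\bar q))$. By AM–GM and Jensen's inequality, for $K\ge32$,
$$
\mathbb E\,\bar q^{-4}\le\big(\mathbb E\,g_1^{-8/K}\big)^K\le\big(\mathbb E\,g_1^{-1/4}\big)^{32}<\infty .
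$$
So $X$ is bounded in $L^2$, and $\mathbb EX\to1$. ∎

## Appendix E: Proof for Finite Tails

**Lemma 8.** *Let $J$ be a set of features.*

*(a) If a unit vector $v$ has $u_j\cdot v\ge t>0$ for all $j\in J$, then $\sum_JC_j\le t^{-4}$.*

*(b) If $\sum_Jn_j\le\xi$ and $F$ has $k$ eigenvalues below $\xi>0$, then $\sum_JC_j\le k+1$.*

*Proof.* For (a), let $Q=\sum_JC_ju_ju_j^\top$. Using $2xy\le x^2+y^2$,
$$
\Big(t^2\sum_JC_j\Big)^2\le\|Q\|_F^2=\sum_{j,l\in J}\frac{C_j}{n_j}\frac{C_l}{n_l}G_{jl}^2\le\sum_{j\in J}\frac{C_j^2}{n_j^2}\sum_lG_{jl}^2=\sum_JC_j .
$$
For (b), use $C_j\le w_j^\top F^+w_j$. Each of the $k$ small eigenvalues contributes at most 1 to the sum over $J$. The others together contribute at most $\sum_Jn_j/\xi$. ∎

**Proof of Theorem 2.** All implied constants below are absolute. We choose $A$ last, which makes $\theta\le e^{-A}$ as small as needed. Since $C\le D$, we may also assume that $D$ exceeds any given absolute constant.

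*Choosing $M$.* Let $\Gamma^*(M)$ be the supremum of $\Gamma$, with $I=M_0^2$ held fixed.

By the cap estimate, $P_D$ contains $M$ points at mutual distance at least $\theta/2$. Use them as tail directions, with $n_j=8/\theta^2$ and $\beta_j=n_j-1$, and take the head as in Lemma 5. No overlap between distinct features exceeds a threshold, so (3) gives $\gamma_j\ge\theta^2/16$. With Lemma 4,
$$
M^{1-\alpha}/16\le\Gamma^*(M)\le A_0M^{1-\alpha}.
$$
Put $a=\lceil(16(A_0+1))^3\rceil$. Since $1-\alpha\ge1/3$, we have $\Gamma^*(aM_0)-\Gamma^*(M_0)\ge M_0^{1-\alpha}$. We can therefore fix $M\in(M_0,aM_0]$ with $\Gamma^*(M)-\Gamma^*(M-1)\ge\theta^2/a$. Condition (2) holds for this $M$.

Deleting tail feature $j$ increases no other $\ell_i$, so $\Gamma-\gamma_j\le\Gamma^*(M-1)$. Thus any configuration with $\Gamma\ge\Gamma^*(M)-\theta^2/(2a)$ satisfies
$$
\gamma_j\ge\frac{\theta^2}{2a},\qquad n_j=O(\theta^{-2})\qquad\text{for every tail feature }j. \tag{6}
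$$
By (5) and Lemma 2, its head features satisfy
$$
|n_i-1|\le\epsilon,\qquad G_{ik}\le\epsilon\quad(k\ne i),\qquad\text{where }\epsilon=\frac1{100D^2}. \tag{7}
$$
In particular all $n_i\le M$, so Lemma 1(b) gives $\inf L/p\le M/3-\Gamma^*(M)+16M^{-2}$. Since $\theta^2\ge M^{-2/3}$, Lemma 1(a) now shows that every $M^{-1}$-optimal model satisfies (6) and (7). Fix such a model.

*Most directions are spread out.* By (6) and Lemma 3(a), $h_jd_j\ge\theta^2/(2a)$. So (4) shows that $O(s^{1-m/2})M$ tail features have $144s\theta^2\le d_j<288s\theta^2$. Summing over dyadic $s$, we find an absolute $s_0$ such that all but $e^{-5D}M$ tail features have $d_j<144s_0\theta^2$. Call these *typical*.

Typical features have $h_j=\Theta(1)$, $d_j=\Theta(\theta^2)$ and $n_j=\Theta(\theta^{-2})$. Lemma 3(c) and the local covering estimate give an absolute $A_1$ such that
$$
\text{a ball of radius }r\ge\theta\text{ contains the directions of at most }(A_1r)^mM\text{ typical features.} \tag{8}
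$$

*Most directions share a component.* Let $T$ be the matrix whose rows are the head vectors. By (7), $TT^\top=\mathrm{Id}-O+\Delta$, where $O$ is symmetric and entrywise nonnegative and $|\Delta_{ik}|\le\epsilon$. Positive semidefiniteness and Perron–Frobenius give $\|O\|\le1+D\epsilon$, so $\|TT^\top\|\le3$. The trace is at least $0.99D$. Hence at least $D/4$ eigenvalues of $T^\top T$ are at least $1/4$. Let $U$ be the span of their eigenvectors. The orthogonal projection onto $U$ satisfies $|\Pi_Uu|\le2|Tu|$.

Call a direction $u$ *sparse* if $\|Tu\|_1\le\tau\sqrt D$. By a volume comparison, this $\ell_1$ ball is covered by $e^{O(D)}$ Euclidean balls of radius $\tau$. The unit ball of $U^\perp$ is covered by $(3/\tau)^{3D/4}$ such balls. So the sparse directions are covered by $e^{O(D)}\tau^{-3D/4}$ balls of radius $5\tau$. By (8), for a small absolute $\tau$, the number of typical features with sparse directions is at most
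$$
e^{O(D)}\tau^{D/4-1}M\le e^{-5D}M .
$$

Let $v=-\sum_{\rm head}w_i$. By (7), $|v|^2\le2D$, and each typical nonsparse direction has
$$
u_j\cdot v\ge\|Tu_j\|_1-2D\epsilon\ge\tau\sqrt{D/2}.
$$
By Lemma 8(a), these features have total capacity at most $(2/\tau)^4$.

*The remaining features.* Let $J$ consist of the head and the atypical or sparse tail features. By (6) and (7),
$$
\xi:=\sum_Jn_j\le2D+O(e^{-5D}M\theta^{-2}).
$$
Let $V$ be spanned by the eigenvectors of $F$ with eigenvalue below $\xi$, and let $k=\dim V$. Then $\sum_j|\Pi_Vw_j|^2\le D\xi$. With $r=\max(\theta,e^{-D})$, the mean of $|\Pi_Vu_j|^2$ over typical features is
$$
O(D^2\theta^2/M+De^{-5D})\le r^2/2 .
$$
So at least $M/4$ typical features have directions within $r$ of the unit ball of $V^\perp$. These directions are covered by $(3/r)^{D-k}$ balls of radius $2r$, and (8) gives
$$
1/4\le(3/r)^{D-k}(2A_1r)^{D-1}.
$$
Thus $(k-1)\log(1/r)\le O(D)$, which means $k=O(1+D^2/\log M)$. Lemma 8(b) bounds the capacity of $J$ by $k+1$. ∎

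## Appendix F: Proof of the Cost of Efficiency

Suppose Theorem 3 fails. By Lemma 1(a), some subsequence has $C\to D$ and $\Gamma\ge cM^{1-\alpha}$ with $c>0$. The set-up of Appendix D gives a nonzero measure $\nu$ on $P$, which is absolutely continuous by Lemma 6. So $|P|>0$, and by Lemma 7 we may assume $P\subset P_D$.

Choose $\lambda$ with $\omega(\lambda)<c$. Along a subsequence, the measures
$$
M^{\alpha-1}\sum_{j\ \lambda\text{-regular}}\gamma_j\,\delta_{\theta w_j}
$$
converge to a nonzero measure $\mu'$ on the shell $1/\lambda\le|v|^2\le\lambda$. Its radial projection is at most $\nu$, so $\mu'$ gives zero mass to every proper subspace.

In particular, some $\lambda$-regular features have directions converging to an interior point of $P_D$. The inner product of that point with points of $P_D$ is bounded below by a positive constant. Lemma 3(b) therefore gives $|w_k|=O(1/\theta)$ for all tail features.

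Along a further subsequence, the empirical distribution of the tail vectors $\theta w_j$ converges to a probability measure $\mu$ on the nonnegative orthant. Regular features have $\gamma_j\le\frac43\lambda\theta^2$, so $\mu'\le\frac43\lambda\mu$. Hence $\mu$ is not concentrated on any finite union of proper subspaces.

It follows that $\Sigma=\int vv^\top d\mu$ is invertible and that $\Sigma_{12}>0$. So $\Sigma$ is not scalar, and its eigenvectors lie in a finite union of proper subspaces. Away from them, $|v|^4<(v^\top\Sigma v)(v^\top\Sigma^{-1}v)$. By (1),
$$
\lim C=\int\frac{|v|^4}{v^\top\Sigma v}\,d\mu<\int v^\top\Sigma^{-1}v\,d\mu=D,
$$
which is a contradiction. ∎
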